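\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{rem}{Remark}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}

\begin{document}
\title{Exact Secure Degrees of Freedom of the Fast-Fading Gaussian Diamond-Wiretap Channel with Any Number of Single-Antenna Relays}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the Gaussian diamond-wiretap channel in which a source feeds $M$ single-antenna relays over orthogonal links of arbitrary capacities, and the relays are heard by a destination with $B\le M$ antennas and an eavesdropper with $E<M$ antennas. The fading is real and i.i.d.\ over time, with bounded support and bounded joint and conditional densities. We determine the secure degrees of freedom in closed form, both when the relays and the destination have full channel state information (CSI) and when they lack the eavesdropper's CSI. Earlier exact results concern single-antenna receivers, with either two relays or equal links and no eavesdropper's CSI. In particular, we close the gap left by Lee, Zhao, and Khisti for three or more relays with full CSI.

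The converse without the eavesdropper's CSI uses a sample from the eavesdropper's posterior to identify the signal levels that carry no secret information. For achievability, the relays send evaluations of polynomials over groups of nearby channel states, and the message is carried by a linear function of the symbols on all the links. For single-antenna receivers with full CSI, we show that the same formula holds for almost all fixed channel gains.
\end{abstract}

\section{Introduction}
The secrecy capacity of the point-to-point wiretap channel was found by Wyner \cite{Wyner} and by Csisz\'ar and K\"orner \cite{CK}. Exact answers are rare for Gaussian networks, and much of the literature concerns the secure degrees of freedom (d.o.f.), the pre-log of the secrecy capacity. Xie and Ulukus \cite{XU14,XU16} found the secure d.o.f.\ region of the single-antenna multiple access-wiretap channel by combining cooperative jamming with real interference alignment \cite{Motahari}. Mukherjee, Xie, and Ulukus \cite{MXU} solved the case where the eavesdropper's channel state information (CSI) is unavailable, using the aligned image sets bound of Davoodi and Jafar \cite{DJ}. Multi-antenna channels with two transmitters were treated in \cite{NY,MU1,MU2}. When the eavesdropper's CSI is unavailable and the eavesdropper has more antennas than the destination, the matching converse in \cite{MU2} is restricted to linear encoding.

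In the diamond-wiretap channel, the transmitters are relays fed by a common source over links of finite capacity. A link can carry message symbols, noise symbols, or functions of both, so the source can correlate the relay signals at a cost in link capacity. Lee, Zhao, and Khisti \cite{LZK} determined the secure d.o.f.\ for two relays and single-antenna nodes, with full CSI and with no eavesdropper's CSI. For $M\ge3$ relays they considered equal link d.o.f.\ $\alpha$. They settled the case with no eavesdropper's CSI, and for full CSI they proved
\begin{align}
\min\Big\{M\alpha,\frac{2M(M-1)+M^2\alpha}{2M^2-M+2},1\Big\}\le d_s\le
\min\Big\{M\alpha,\frac{M-1}{M}(1+\alpha),1\Big\}.\label{eq:old}
\end{align}
Lee and Khisti later added wiretapped source-relay links \cite{LK1} and cooperation among the relays \cite{LK2}, in both cases without the eavesdropper's CSI. To our knowledge, the gap in \eqref{eq:old} has remained open, as have the cases of unequal links with $M\ge3$ and of multi-antenna receivers.

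In this paper, we determine the secure d.o.f.\ under the fast-fading model of \cite{LZK} for any number $M$ of single-antenna relays, any link capacities, a destination with $B\le M$ antennas, and an eavesdropper with $E<M$ antennas. Both CSI cases are solved. The four secure d.o.f.\ theorems of \cite{LZK} follow as special cases, and the upper bound in \eqref{eq:old} turns out to be tight.

Our converse for full CSI extends the arguments of \cite{XU14,LZK}, in particular the trade-off in \cite{LZK} between the rate and the private randomness of a relay. The case with no eavesdropper's CSI needs a further step. We draw a conditionally independent copy of the relay signals given the eavesdropper's observation, a device familiar from \cite{ZY}, and reveal to everyone the leading bits on which the signals and the copy nearly agree. The alignment probability estimate of \cite{DJ} then shows that the eavesdropper's $E$ antennas are saturated on the remaining bits. This argument applies to all codes.

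For achievability, one family of schemes covers all parameters. It uses computation at the source, as in \cite{LZK}, and matches channel states across time, as in ergodic alignment \cite{Nazer,BU}. The matched states are close to one another and lie on a rational curve, so the fading law needs no symmetry. At the destination, the link symbols appear as proper rational functions and the jamming symbols as polynomials. This separation is akin to cross subspace alignment in private information retrieval \cite{JSJ}. The main step is a rank lemma showing that the alignment requirements at the two receivers can be met together.

Section \ref{sec:model} gives the model and Section \ref{sec:main} the results. The converse and achievability proofs are in Sections \ref{sec:conv} and \ref{sec:ach}. Section \ref{sec:fixed} treats fixed channel gains, and Section \ref{sec:concl} concludes.

\section{System Model}\label{sec:model}
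The source is connected to relay $k\in[1:M]$ by a noiseless link of capacity $C_k$. At time $t$, the relays send $X(t)=(X_1(t),\dots,X_M(t))^{\sf T}$. The destination and the eavesdropper receive, respectively,
\begin{align*}
Y(t)=\bH(t)X(t)+N_1(t)\in\mathbb R^B,\qquad Z(t)=\bG(t)X(t)+N_2(t)\in\mathbb R^E,
\end{align*}
where the noise entries are independent standard Gaussians. We assume $1\le B\le M$ and $1\le E<M$. Each relay obeys $\frac1n\sum_{t=1}^nX_k^2(t)\le P$.

The states $(\bH(t),\bG(t))$ are i.i.d.\ over time, with entries in $[-L,L]$. Their joint density and the conditional density of $\bG$ given $\bH$ are bounded by $f_{\max}$. For $B=E=1$, these conditions follow from those of \cite{LZK}. The source knows only the fading law, and the eavesdropper knows $\Omega=(\bH^n,\bG^n)$. The relays and the destination know $\omega(t)$, where $\omega(t)=(\bH(t),\bG(t))$ in the case with \emph{full CSI} and $\omega(t)=\bH(t)$ in the case with \emph{no eavesdropper's CSI}.

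In a $(2^{nR},n)$ code, the source maps a uniform message $W\in[1:2^{nR}]$, possibly at random, to $J=(J_1,\dots,J_M)$ with $J_k\in[1:2^{nC_k}]$. Relay $k$ computes $X_k(t)$ from $J_k$, $\omega^t$, and its own independent private randomness, which it may reuse over time. The destination estimates $W$ from $(Y^n,\omega^n)$. A rate is achievable if, along some sequence of codes, the error probability and $\frac1nI(W;Z^n|\Omega)$ tend to zero. The secrecy capacity $C_s$ is the supremum of the achievable rates.

Let $C_k/(\frac12\log P)\to\alpha_k$ as $P\to\infty$. The secure d.o.f.\ is $d_s=\lim_{P\to\infty}C_s/(\frac12\log P)$; our proofs show that the limit exists. We order the relays so that $\alpha_1\le\dots\le\alpha_M$, and put
\begin{align*}
\bar\alpha_k=\min\{\alpha_k,1\},\quad S_m=\sum_{k=1}^m\bar\alpha_k,\quad r=M-E,\quad \mu=\min\{B,r\},\quad\nu=\max\{B,r\}.
\end{align*}
A subscript $K\subseteq[1:M]$ selects entries of a vector or columns of a matrix, and $-k$ stands for $\{k\}^c$. Floors act entrywise, and logarithms are to base 2.

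\section{Main Results}\label{sec:main}
The following theorems hold for the model of Section \ref{sec:model}.

\begin{thm}\label{thm:full}
With full CSI,
\begin{align}
d_s=\min\Big\{S_M,\ \mu,\ \min_{m\in[\mu:\nu]}\frac{\mu(S_m+\nu)}{\mu+m}\Big\}.\label{eq:full}
\end{align}
\end{thm}

\begin{thm}\label{thm:no}
With no eavesdropper's CSI,
\begin{align}
d_s=\min\Big\{S_M,\ \mu,\ \min_{m\in[B:M]}\frac{B(S_m+r)}{B+m}\Big\}.\label{eq:no}
\end{align}
\end{thm}

For $B=E=1$, the terms with $m<M-1$ are at least 1. Hence \eqref{eq:full} becomes
\begin{align}
d_s=\min\Big\{S_M,\ \frac{S_{M-1}+M-1}{M},\ 1\Big\},\label{eq:single}
\end{align}
and \eqref{eq:no} is the minimum of \eqref{eq:single} and $\frac{S_M+M-1}{M+1}$. For $M=2$ these are Theorems 1 and 2 of \cite{LZK}, where the relays are indexed in the opposite order. For equal links, the second formula is Theorem 6 of \cite{LZK}, and \eqref{eq:single} is the upper bound in \eqref{eq:old}. Thus, with full CSI, one secure d.o.f.\ is achievable exactly when $\alpha\ge\frac1{M-1}$. The scheme of \cite{LZK} needs $\alpha\ge\frac1M+\frac2{M^2}$, which is strictly more for every $M\ge3$.

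For general $B,E$ and equal link d.o.f.\ $\alpha\le1$, the two formulas reduce to
\begin{align*}
\min\Big\{M\alpha,\ \mu,\ \frac{Br(1+\alpha)}{B+r}\Big\}\quad\text{and}\quad
\min\Big\{M\alpha,\ \mu,\ \frac{B\alpha+r}2,\ \frac{B(M\alpha+r)}{B+M}\Big\}.
\end{align*}

We prove the theorems in an equivalent form. An \emph{allocation} is a triple of vectors $a,x,y\in[0,1]^M$ with $a_k\le\alpha_k$ and $x_k+y_k=1+a_k$ for all $k$. In our schemes, relay $k$ sends $a_k$ d.o.f.\ received from the source and $1-y_k$ d.o.f.\ of private noise, for a total of $x_k$. Let $\sigma_j(z)$ be the sum of the $j$ smallest entries of $z$, and consider the conditions
\begin{gather}
\textstyle\sum_ka_k\ge d,\qquad \sigma_B(y)\ge d,\label{eq:rel}\\
\sigma_r(x)\ge d,\label{eq:secfull}\\
\textstyle\sum_kx_k\ge d+E.\label{eq:secno}
\end{gather}

\begin{lem}\label{lem:lp}
A number $d\ge0$ is at most the right side of \eqref{eq:full} if and only if some allocation satisfies \eqref{eq:rel} and \eqref{eq:secfull}. It is at most the right side of \eqref{eq:no} if and only if some allocation satisfies \eqref{eq:rel} and \eqref{eq:secno}.
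\end{lem}
\begin{proof}
The first claim is invariant under exchanging $(x,r)$ with $(y,B)$, so for it we may assume $B\le r$. Put $j=r$ for the first claim and $j=M$ for the second. Then \eqref{eq:secfull} and \eqref{eq:secno} both read $\sigma_j(x)\ge d+j-r$, and the bounds on $d$ both read
\begin{align}
d\le\min\{S_M,B,r\},\qquad md/B-S_m\le r-d\quad\text{for }m\in[B:j].\label{eq:equiv}
\end{align}
Suppose a suitable allocation exists. The first part of \eqref{eq:equiv} is immediate. For $m\in[B:j]$, we have $\sum_{k\le m}y_k\ge md/B$ by averaging, and $\sum_{k\le m}x_k\ge\sigma_j(x)-(j-m)\ge d+m-r$. The two sums add up to at most $m+S_m$, which gives the second part.

Conversely, assume \eqref{eq:equiv}. Let $a_k=\bar\alpha_k$, and let $\lambda\in[0,1]$ be the least number with $\sum_{k\le B}\max\{a_k,\lambda\}\ge d$. Put $y_k=\max\{a_k,\lambda\}$ and $x_k=1-(\lambda-a_k)^+$. Both sequences are nondecreasing, so \eqref{eq:rel} holds, and it remains to show $\sum_{k\le j}(\lambda-a_k)^+\le r-d$. Let $m$ be the number of nonzero terms in this sum. The case $m=0$ is clear. Otherwise $\lambda>0$, and so $\sum_{k\le B}y_k=d$. If $m\ge B$, then $\lambda=d/B$ and the sum is $md/B-S_m$. If $m<B$, the sum is $d-S_B$. In both cases \eqref{eq:equiv} applies.
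\end{proof}

\begin{rem}
Conditions \eqref{eq:secfull} and \eqref{eq:secno} show what the eavesdropper's CSI is worth. Of the $\sum_kx_k$ transmitted d.o.f., an eavesdropper with a known channel can be held to the sum of the $E$ largest $x_k$. An eavesdropper with an unknown channel must be allowed all $E$.
\end{rem}

\section{Converse}\label{sec:conv}
Consider codes of an achievable rate $R$, and put $\ell_0=\frac n2\log P$. We write $A\lesssim A'$ if $A\le A'+cn\log\log P+o(n)$ for all large $P$, where $c$ depends only on the numbers of relays and antennas and on the fading law. We use the following maximum entropy bound. If $U$ is integer valued and $\hat U$ is a real function of $S$, then
\begin{align}
H(U|S)\le\mathbb E\Big[\tfrac12\log\big(1+\mathbb E[(U-\hat U)^2|S]\big)\Big]+O(1).\label{eq:me}
\end{align}

As in \cite{DJ,MXU}, we first pass to integer signals. Let $\bar X(t)=\lfloor X(t)\rfloor$, $\bar Y(t)=\lfloor\bH(t)\bar X(t)\rfloor$, and $\bar Z(t)=\lfloor\bG(t)\bar X(t)\rfloor$. Without a time index, these symbols denote the whole sequences. The entries of $Y^n-\bar Y$ and $Z^n-\bar Z$ have bounded second moments. Hence
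$I(W;Y^n|\bar Y,\omega^n)\le h(Y^n-\bar Y)-h(N_1^n)\lesssim0$, and $H(\bar Z|Z^n)\lesssim0$ by \eqref{eq:me}. Fano's inequality and the secrecy constraint give
\begin{align}
H(W|\bar Y,\omega^n)\lesssim0,\qquad I(W;\bar Z|\Omega)\lesssim0.\label{eq:fano}
\end{align}
Since $\bar Y$ is a function of $(\bar X,\Omega)$, it follows that
\begin{align}
nR\lesssim H(W|\bar Z,\Omega)\lesssim H(\bar X|\bar Z,\Omega).\label{eq:pen}
\end{align}

If $|K|=B$, then $\bar Y(t)$, $\bar X_{K^c}(t)$, and $\bH(t)$ determine $\bar X_K(t)$ up to an error $O(1/|\det\bH_K(t)|)$. The function $\log|\det\bH_K|$ is locally integrable, and the fading density is bounded with bounded support. So \eqref{eq:me}, and the same argument for $\bG$, give
\begin{align}
H(\bar X_K|\bar Y,\bar X_{K^c},\omega^n)\lesssim0\ \ (|K|=B),\qquad
H(\bar X_K|\bar Z,\bar X_{K^c},\Omega)\lesssim0\ \ (|K|=E).\label{eq:inv}
\end{align}

The next lemma is the rate--randomness trade-off of \cite{LZK} in the presence of side information $\Theta$.

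\begin{lem}\label{lem:side}
Suppose that for each code we have a finite-valued random variable $\Theta$ and a number $\ell$ with $0\le\ell\lesssim\ell_0$ such that, for all $k$,
\begin{itemize}
\item[(a)] $I(W;\Theta|\omega^n)\lesssim0$;
\item[(b)] $I(\bar X_k;W,J,\bar X_{-k}|J_k,\Theta,\omega^n)\lesssim0$;
\item[(c)] $H(\bar X_k|\Theta,\omega^n)\lesssim\ell$ and $H(\bar Y|\Theta,\omega^n)\lesssim B\ell$.
\end{itemize}
Let $\chi_k=H(\bar X_k|\Theta,\omega^n)$ and $\psi_k=H(\bar X_k|J_k,\Theta,\omega^n)$, and put
\begin{align*}
a_k=\frac{\chi_k-\psi_k}{\ell_0},\quad x_k=1-\frac{\ell-\chi_k}{\ell_0},\quad y_k=\frac{\ell-\psi_k}{\ell_0},\quad d=\frac{nR}{\ell_0}.
\end{align*}
As $n\to\infty$ and then $P\to\infty$, these numbers stay bounded, and at every limit point $(a,x,y)$ is an allocation satisfying \eqref{eq:rel}.
\end{lem}
\begin{proof}
We have $x_k+y_k=1+a_k$, $0\le\psi_k\le\chi_k\lesssim\ell\lesssim\ell_0$, and $\chi_k-\psi_k\le nC_k$. So every limit point is an allocation. By the chain rule and (b), for every $K$,
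\begin{align}
H(\bar X_K|W,J,\bar X_{K^c},\Theta,\omega^n)\ge\sum_{k\in K}H(\bar X_k|W,J,\bar X_{-k},\Theta,\omega^n)\gtrsim\sum_{k\in K}\psi_k.\label{eq:ind}
\end{align}
By (a) and \eqref{eq:fano}, $nR\lesssim I(W;\bar Y|\Theta,\omega^n)$. Using \eqref{eq:ind} with $K=[1:M]$, we get
\begin{align*}
nR\lesssim I(W,J;\bar X|\Theta,\omega^n)\lesssim\sum_k(\chi_k-\psi_k).
\end{align*}
For $|K|=B$, we use (c), \eqref{eq:inv}, and \eqref{eq:ind} to get
\begin{align*}
nR\lesssim H(\bar Y|\Theta,\omega^n)-H(\bar Y|W,J,\bar X_{K^c},\Theta,\omega^n)\lesssim\sum_{k\in K}(\ell-\psi_k).
\end{align*}
Dividing both bounds by $\ell_0$ gives \eqref{eq:rel}.
\end{proof}

\subsection{Proof for the converse part of Theorem \ref{thm:full}}\label{sec:convfull}
Take $\Theta$ constant and $\ell=\ell_0$. Condition (a) is trivial, (b) holds because the relays randomize independently, and (c) follows from the power constraint and \eqref{eq:me}. For $|K|=r$, \eqref{eq:pen} and \eqref{eq:inv} give
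\begin{align*}
nR\lesssim H(\bar X_K|\Omega)+H(\bar X_{K^c}|\bar Z,\bar X_K,\Omega)\lesssim\sum_{k\in K}\chi_k=\ell_0\sum_{k\in K}x_k.
\end{align*}
So every limit point in Lemma \ref{lem:side} also satisfies \eqref{eq:secfull}, and Lemma \ref{lem:lp} completes the proof.\hfill$\square$

\subsection{Proof for the converse part of Theorem \ref{thm:no}}
Here $\omega^n=\bH^n$, and $\bar X$ is independent of $\bG^n$ given $\bH^n$. Draw $\bar X'$ from the conditional law of $\bar X$ given $(\bar Z,\Omega)$, conditionally independently of everything else. Then $(\bar X',\bar Z,\Omega)$ has the same law as $(\bar X,\bar Z,\Omega)$. In particular, $\lfloor\bG(t)\bar X'(t)\rfloor=\bar Z(t)$, and $\bar X'$ is independent of $\bG^n$ given $\bH^n$.

Let $b(t)$ be the least nonnegative integer with $2^{b(t)}\ge\|\bar X(t)-\bar X'(t)\|_\infty$. Define
\begin{align*}
\Theta_k=\big(\lfloor2^{-b(t)}\bar X_k(t)\rfloor\big)_{t=1}^n,\qquad\Theta=(b^n,\Theta_1,\dots,\Theta_M),\qquad\ell=\sum_{t=1}^n\mathbb E\,b(t).
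\end{align*}
The power constraint and Jensen's inequality give $\ell\le\ell_0+O(n)$. The geometric law maximizes entropy for a given mean, so $H(b^n)\le n\log(e(1+\ell/n))\lesssim0$. Given $\bar X'$ and $b^n$, each entry of $\Theta_k$ has at most three possible values. Therefore
\begin{align}
H(\Theta|\bar X')\lesssim0.\label{eq:theta}
\end{align}

We now check the hypotheses of Lemma \ref{lem:side}. For (a), \eqref{eq:theta} and \eqref{eq:fano} give
\begin{align*}
I(W;\Theta|\bH^n)\lesssim I(W;\bar X',\bar Z,\bG^n|\bH^n)=I(W;\bar Z|\Omega)\lesssim0.
\end{align*}
For (b), start from $I(\bar X_k;W,J,\bar X_{-k}|J_k,\bH^n)=0$. Conditioning on $b^n$ raises this quantity by at most $H(b^n)$. Given $b^n$, the variable $\Theta_k$ is a function of $\bar X_k$, and $\Theta_{-k}$ is a function of $\bar X_{-k}$. Conditioning on a function of one argument cannot increase mutual information, so (b) follows. For (c), given $(\Theta,\bH^n)$, the symbol $\bar X_k(t)$ lies in a known interval of $2^{b(t)}$ integers, and so $\bar Y(t)$ has $O(2^{Bb(t)})$ possible values.

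It remains to prove \eqref{eq:secno}. We evaluate $I(\bG^n;\bar X,\bar X'|\bH^n)$ in two ways. Fix values of $(\bar X,\bar X',\bH^n)$. Almost surely, each row $g$ of $\bG(t)$ satisfies $|g\,(\bar X(t)-\bar X'(t))|<1$. This slab meets $[-L,L]^M$ in volume $O(2^{-b(t)})$, as one sees by integrating first over the coordinate where the difference is largest; compare \cite{DJ}. Under the law of $\bG^n$ given only $\bH^n$, the set cut out by all these constraints thus has probability at most $\prod_tc\,2^{-Eb(t)}$ for a constant $c$. A law concentrated on a set of reference probability $\pi$ has relative entropy at least $\log(1/\pi)$. Averaging, we obtain
\begin{align}
I(\bG^n;\bar X,\bar X'|\bH^n)\gtrsim E\ell.\label{eq:low}
\end{align}
On the other hand, the properties of $\bar X'$ give
\begin{align}
I(\bG^n;\bar X,\bar X'|\bH^n)&=H(\bar X|\bar X',\bH^n)-H(\bar X|\bar X',\Omega)\notag\\
&=H(\bar X|\bar X',\bH^n)-H(\bar X|\bar Z,\Omega)\notag\\
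&\lesssim H(\bar X|\Theta,\bH^n)-nR,\label{eq:up}
\end{align}
where the last step uses \eqref{eq:theta} and \eqref{eq:pen}. By \eqref{eq:low} and \eqref{eq:up},
\begin{align*}
nR\lesssim\sum_k\chi_k-E\ell=\ell_0\Big(\sum_kx_k-E\Big)-r(\ell_0-\ell)\lesssim\ell_0\Big(\sum_kx_k-E\Big).
\end{align*}
So every limit point satisfies \eqref{eq:secno}, and Lemma \ref{lem:lp} completes the proof.\hfill$\square$

\section{Achievability}\label{sec:ach}
We first outline the scheme, which works on groups of $T$ time slots.
\begin{itemize}
\item Relay $k$ receives a polynomial $A_k$ from the source, draws a private noise polynomial $U_k$, and sends $T$ evaluations of $p_k=A_k+\tau_kU_k$. The polynomial $\tau_k$ is fixed.
\item The slots are chosen so that the legitimate gains of relay $k$ vary as polynomials divided by $\tau_k$. The destination can then cancel all the noise and recover a linear function $V$ of $(A_1,\dots,A_M)$.
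\item The signals that are invisible to the eavesdropper move $V$ in every direction. A wiretap code with input $V$ therefore loses no d.o.f.
\end{itemize}

Let $d>0$ be the value claimed in the theorem, and take an allocation from Lemma \ref{lem:lp}. Fix a large integer $T$. Replace $a_k$ and $x_k$ by $\lfloor Ta_k\rfloor$ and $\lfloor Tx_k\rfloor$, then redefine $y_k=T+a_k-x_k$, and put $\kappa=\lfloor Td\rfloor-M\ge1$. These integers satisfy
\begin{align*}
0\le a_k\le x_k,y_k\le T,\qquad a_k\le T\alpha_k,\qquad\textstyle\sum_ka_k\ge\kappa,\qquad\sigma_B(y)\ge\kappa.
\end{align*}
In addition, $\sigma_r(x)\ge\kappa$ for Theorem \ref{thm:full}, and $\sum_kx_k\ge\kappa+ET$ for Theorem \ref{thm:no}. It suffices to achieve $\kappa/T$ secure d.o.f.

We need two algebraic lemmas. Let $\cP_m$ be the $m$-dimensional space of real polynomials in $s$ of degree less than $m$. For an integer vector $z$, let $\cP_z=\bigoplus_k\cP_{z_k}$. ``Generic'' means outside the zero set of a nonzero polynomial in the coefficients.

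\begin{lem}\label{lem:rank}
Let $n_1,\dots,n_u$ and $m_1,\dots,m_v$ be nonnegative integers with $n_j\le m_i$ for all $i,j$. A generic polynomial matrix $\Gamma$ with $\deg\Gamma_{ij}\le m_i-n_j$ defines a map $\bigoplus_j\cP_{n_j}\to\bigoplus_i\cP_{m_i}$ of rank $\min\{\sum_jn_j,\sum_im_i\}$.
\end{lem}
\begin{proof}
It suffices to find one such $\Gamma$. We show by induction on $v$ that maximal rank is attainable even after $\cP_{n_1}$ is replaced by $\cP_{n_1'}$ for a given $n_1'\le n_1$, with the degree bounds unchanged. The cases $u=0$ and $v=0$ are trivial. Put $n_j'=n_j$ for $j>1$, and $c_j=\sum_{l<j}n_l'$. If $c_{u+1}\le m_1$, the first row $\Gamma_{1j}=s^{c_j}$ is already injective.

Otherwise, let $j$ be the least index with $c_{j+1}>m_1$. Then $j\ge2$. Take the first row to be
\[(s^{c_1},\dots,s^{c_{j-1}},s^{m_1-n_j},0,\dots,0).\]
It obeys the degree bounds, and it maps onto $\cP_{m_1}$ because $m_1-n_j<c_j\le m_1$. Its kernel projects isomorphically onto $\cP_{c_{j+1}-m_1}\oplus\cP_{n_{j+1}}\oplus\dots\oplus\cP_{n_u}$ in the components $j,\dots,u$. Set the other rows to zero in the columns before $j$, and choose their remaining entries by the induction hypothesis.
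\end{proof}

Call a subspace of $\cP_z$ \emph{rich} if, for every $K\subseteq[1:M]$, its projection on the components in $K$ has dimension at least $\min\{\kappa,z(K)\}$, where $z(K)=\sum_{k\in K}z_k$. Lemma \ref{lem:rank} gives two kinds of rich subspaces.
\begin{itemize}
\item \emph{Graphs.} Let $F$ index the $|F|$ smallest entries of $z$, and assume $z(F)\ge\kappa$. For generic $\Gamma$ with $\deg\Gamma_{jk}\le z_j-z_k$ ($j\notin F$, $k\in F$), the space $\{p\in\cP_z:p_{F^c}=\Gamma p_F\}$ is rich. Indeed, apply Lemma \ref{lem:rank} to the rows $K\setminus F$ and columns $F\setminus K$. The projection on $K$ has dimension
\[z(K\cap F)+\min\{z(K\setminus F),z(F\setminus K)\}=\min\{z(K),z(F)\}.\]
\item \emph{Kernels.} Assume $z_k\le T$ and $\sum_kz_k\ge\kappa+ET$. A generic $E\times M$ matrix $\Gamma$ with $\deg\Gamma_{jk}\le T-z_k$ maps $\cP_z$ onto $\cP_T^E$, and its kernel is rich. Indeed, the kernel has dimension $\sum_kz_k-ET$, and its subspace $\{p_K=0\}$ has dimension $(z(K^c)-ET)^+$. The difference is $\min\{z(K),\sum_kz_k-ET\}$.
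\end{itemize}

Given distinct reals $s_1,\dots,s_T$, let $\Pi(s)=\prod_i(s-s_i)$. Given also polynomials $\tau_k$ that vanish at no $s_i$, define a bilinear form on $\cP_x\times\cP_y$ by
\begin{align}
\beta(p,q)=\sum_{i=1}^T\frac1{\Pi'(s_i)}\sum_{k=1}^M\frac{p_k(s_i)q_k(s_i)}{\tau_k(s_i)}.\label{eq:beta}
\end{align}
Recall that the residues of a rational function sum to zero when the degree of its denominator exceeds that of its numerator by at least two. Since $\deg(U_kq_k)\le T-2$ for $U_k\in\cP_{T-y_k}$, this gives
\begin{align}
\beta\big((\tau_kU_k)_k,\,q\big)=0\qquad\text{for all }U_k\in\cP_{T-y_k},\ q\in\cP_y,\label{eq:cancel}
\end{align}
whenever $\deg\tau_k\le a_k$ for all $k$.

\begin{lem}\label{lem:pair}
Let $\cW\subseteq\cP_x$ and $\cQ\subseteq\cP_y$ be rich. There are points $s_i$ and polynomials $\tau_k$ of degree exactly $a_k$ for which $\beta$ has rank at least $\kappa$ on $\cW\times\cQ$.
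\end{lem}
\begin{proof}
Write $\kappa=\sum_k\kappa_k$, where for some $k_0$ we have $\kappa_k=a_k$ for $k<k_0$, $1\le\kappa_{k_0}\le a_{k_0}$, and $\kappa_k=0$ for $k>k_0$. Call a pair $(k,j)$ with $j\in[1:a_k]$ \emph{selected} if $j\le\kappa_k$.

Rado's theorem \cite{Rado} states that finitely many sets of vectors have linearly independent representatives if every $l$ of the sets together span a space of dimension at least $l$. To each selected pair $(k,j)$, attach the set of functionals $\{p\mapsto p_k(\rho):\rho\in\mathbb R\}$ on $\cW$. A subfamily involving the relays in $K$ has at most $\sum_{k\in K}\kappa_k\le\min\{\kappa,x(K)\}$ members. Its span has the dimension of the projection of $\cW$ on $K$. Since $\cW$ is rich, there are reals $\rho_{kj}$ for which the $\kappa$ selected functionals $p\mapsto p_k(\rho_{kj})$ are independent on $\cW$. This then holds for generic $\rho_{kj}$, and the same argument applies to $\cQ$. Fix distinct reals $\rho_{kj}$, $j\in[1:a_k]$, that work for both spaces.

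Let $\pi_k(s)=\prod_{j=1}^{a_k}(s-\rho_{kj})$ and $\tau_k=\pi_k/c_k$ with $c_k\ne0$. Since $\deg(p_kq_k)\le T+a_k-2$, summing the residues of $p_kq_k/(\Pi\pi_k)$ gives
\begin{align*}
\beta(p,q)=-\sum_{k,j}w_{kj}\,p_k(\rho_{kj})\,q_k(\rho_{kj}),\qquad w_{kj}=\frac{c_k}{\Pi(\rho_{kj})\,\pi_k'(\rho_{kj})}.
\end{align*}
Take $c_k=1$ for $k<k_0$ and $c_k=\eta$ for $k\ge k_0$. Take $s_j=\rho_{k_0j}+\eta$ for $j\le\kappa_{k_0}$, which is possible because $\kappa_{k_0}\le T$. Let the other $s_i$ be fixed, distinct, and different from all $\rho_{kj}$. As $\eta\to0$, the weight $w_{kj}$ tends to a finite nonzero limit if $(k,j)$ is selected, and to zero otherwise. The limiting form has rank $\kappa$ on $\cW\times\cQ$. So $\beta$ has rank at least $\kappa$ for small $\eta\ne0$.
\end{proof}

We also use the wiretap coding theorem: for a memoryless channel with finite-valued input $V$ and outputs $Y,Z$, every rate below $I(V;Y)-I(V;Z)$ is an achievable secrecy rate. See \cite{CK}, and \cite{BL} for general output alphabets.

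\subsection{Proof for the achievability part of Theorem \ref{thm:full}}
\subsubsection*{Step 1: The channel states of a group}
Let $F$ index the $B$ smallest $y_k$, and let $D$ index the $r$ smallest $x_k$. Consider polynomials $\tau_k$ of degree at most $a_k$, and polynomial matrices $\Lambda$ and $\Gamma$ with
\begin{align*}
\deg\Lambda_{jk}\le y_j-y_k\ \ (j\notin F,\ k\in F),\qquad\deg\Gamma_{jk}\le x_j-x_k\ \ (j\notin D,\ k\in D).
\end{align*}
Their graphs are
\begin{align*}
\cQ=\{q\in\cP_y:q_{F^c}=\Lambda q_F\},\qquad\cW=\{p\in\cP_x:p_{D^c}=\Gamma p_D\}.
\end{align*}
The constant terms are set by a \emph{base state} $\omega=(\bH,\bG)$, through $\Lambda(0)^{\sf T}=\bH_F^{-1}\bH_{F^c}$ and $\Gamma(0)=-\bG_{D^c}^{-1}\bG_D$. Let $\theta$ collect the other coefficients of $\Lambda$ and $\Gamma$ and all coefficients of the polynomials $\tau_k-1$. For $i\in[1:T]$, define
\begin{align}
\bH_i=\bH_F\,\big[\,I\ \ \Lambda(s_i)^{\sf T}\big]\operatorname{diag}\big(1/\tau_k(s_i)\big)_k,\qquad
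\bG_i=\bG_{D^c}\,\big[-\Gamma(s_i)\ \ I\,\big],\label{eq:states}
\end{align}
where the blocks occupy the columns $F,F^c$ and $D,D^c$, respectively. We have $\bH_F\Lambda(s_i)^{\sf T}=\bH_{F^c}+\bH_F(\Lambda(s_i)-\Lambda(0))^{\sf T}$, and similarly for $\bG_i$. So for fixed $\theta$ and $s_i$, the map $\phi_i:\omega\mapsto(\bH_i,\bG_i)$ is linear. It tends to the identity as $\theta\to0$.

\subsubsection*{Step 2: The signals of a group}
In slot $i$, relay $k$ sends $p_k(s_i)$, where
\begin{align*}
p_k=A_k+\tau_kU_k\in\cP_{x_k},\qquad A_k\in\cP_{a_k},\quad U_k\in\cP_{T-y_k}.
\end{align*}
Let $\xi$ be the vector of the $n_x=\sum_kx_k$ coefficients of all $A_k$ and $U_k$. For $q\in\cQ$, \eqref{eq:beta} and \eqref{eq:states} give
\begin{align}
\beta(p,q)=\sum_{i=1}^T\frac{q_F(s_i)^{\sf T}\bH_F^{-1}}{\Pi'(s_i)}\;\bH_i\,p(s_i).\label{eq:dec}
\end{align}
Letting $q_F$ run over the monomial basis gives a basis of $\cQ$. We will select $\kappa$ of its members $q^{(1)},\dots,q^{(\kappa)}$ and define the linear maps
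\begin{align*}
\cL\xi=\big(\beta(p,q^{(l)})\big)_{l=1}^\kappa,\qquad\cG\xi=\big(\bG_i\,p(s_i)\big)_{i=1}^T.
\end{align*}
By \eqref{eq:dec}, the destination can compute $\cL\xi$ from its noiseless observations. By \eqref{eq:cancel}, $\cL\xi$ depends only on $(A_1,\dots,A_M)$. The eavesdropper's map $\cG$ factors through $p_{D^c}-\Gamma p_D$, so its rank is at most $n_e=\sum_{k\notin D}x_k$.

We next exhibit one choice of parameters for which $\binom{\cL}{\cG}$ has rank $\kappa+n_e$. Choose $\Lambda$ and $\Gamma$, including their constant terms, so that $\cQ$ and $\cW$ are rich. Take the corresponding base state with $\bH_F=I$ and $\bG_{D^c}=I$. Choose $s_i$ and $\tau_k$ by Lemma \ref{lem:pair}. Division with remainder shows that $\xi\mapsto p$ is an isomorphism onto $\cP_x$. The entries of $p_{D^c}-\Gamma p_D$ have degree less than $T$, so $\cG$ has kernel $\cW$ and rank $n_e$. By Lemma \ref{lem:pair}, we can select the $q^{(l)}$ so that $\cL$ has rank $\kappa$ on $\cW$. Hence some minor $\Delta$ of $\binom{\cL}{\cG}$ of order $\kappa+n_e$ is nonzero.

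From now on, fix the points $s_i$, the monomials $q_F^{(l)}$, and the rows and columns of this minor. As a function of $(\theta,\omega)$, $\Delta$ is a nonzero polynomial divided by powers of $\det\bH_F$ and of the $\tau_k(s_i)$. Thus there are arbitrarily small $\theta$ for which
\begin{align*}
\mathcal O=\{\omega:\det\bH_F\ne0,\ \det\bG_{D^c}\ne0,\ \Delta(\omega)\ne0\}
\end{align*}
is an open set of full Lebesgue measure.

\subsubsection*{Step 3: Forming the groups}
Fix a small $\epsilon>0$, and let $f$ be the density of $\omega(t)$. The density of $\phi_i^{-1}\omega(t)$ is $f_i(\omega)=f(\phi_i\omega)|\det\phi_i|$. As $\theta\to0$, $f_i\to f$ in $L^1$; this is clear for continuous compactly supported $f$ and follows in general by approximation. We can therefore fix $\theta$ as in Step 2, and a compact set $\cK\subset\mathcal O$, such that $f_*=\min_if_i$ satisfies $\int_{\cK}f_*>1-\epsilon$. On $\cK$, the maps $\cL$, $\cG$, and $\bH_F^{-1}$ are bounded, and $|\Delta|$ is bounded away from zero. The constants in $O(\cdot)$ below may depend on these choices, but not on $P$ or on the frame length.

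Partition $\cK$ into finitely many Borel cells $c$ of diameter at most $P^{-1/2}$, and pick a base state $\omega_c$ in each. A \emph{frame} consists of $T$ phases of $N$ slots. Cell $c$ is given $N_c=\lfloor(1-\epsilon)N\int_cf_*\rfloor$ groups. The $i$th slot of group $(c,j)$, $j\le N_c$, is the $j$th slot $t$ in phase $i$ with $\phi_i^{-1}\omega(t)\in c$, if it exists. The relays and the destination can apply this rule causally. The relays are silent in unassigned slots.

Call a group \emph{complete} if all its $T$ slots exist. Since $f_i\ge f_*$, the law of large numbers lets us choose $N$, depending on $P$, so that each group is complete with probability at least $1-\epsilon$, and
\begin{align}
(1-2\epsilon)N\le\textstyle\sum_cN_c\le(1-\epsilon)N.\label{eq:count}
\end{align}

\subsubsection*{Step 4: The secrecy rate}
Independently for each group, let $\xi$ be uniform on $[0:Q-1]^{n_x}$. Here $Q=\lfloor c_0\sqrt P\rfloor$, with $c_0>0$ small enough that $|p_k(s_i)|\le\sqrt P$ always. Put $V=\lfloor\cL\xi\rfloor$, with $\cL$ evaluated at the base state $\omega_c$ of the group. It takes $O(Q^\kappa)$ values.

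Let $\mathbf V$ collect the $V$ of all groups in a frame. Given $\mathbf V$, the source draws the polynomials $A_k$ from their conditional law and sends them to the relays. This needs no CSI, because the groups and their base states are fixed in advance. The relays draw the $U_k$ themselves, which gives the intended joint law since $V$ does not depend on them. By \eqref{eq:count}, link $k$ carries at most $(1-\epsilon)(a_k/T)\log Q$ bits per slot, which is at most $C_k$ for large $P$. Successive frames form a memoryless wiretap channel with input $\mathbf V$, whose outputs include the states known to the receivers. Hence
\begin{align}
NT\,C_s\ge H(\mathbf V|Z^{NT},\Omega)-H(\mathbf V|Y^{NT},\omega^{NT}),\label{eq:rate}
\end{align}
where $\Omega$ now denotes the states of one frame. Given the states, the groups are independent and the unassigned slots contain only noise. So both entropies are sums over the groups.

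Fix the states, and consider a complete group with observations $Y_{\rm g}$ and $Z_{\rm g}$. Its actual states are within $O(P^{-1/2})$ of $\phi_i\omega_c$, and the inputs are $O(\sqrt P)$. Therefore $Y_{\rm g}-(\bH_ip(s_i))_i$ and $Z_{\rm g}-\cG\xi$ have bounded second moments. By \eqref{eq:dec} and \eqref{eq:me},
\begin{align}
H(V|Y_{\rm g})=O(1).\label{eq:bob}
\end{align}
In suitable orthonormal coordinates, $n_e$ components of $Z_{\rm g}$ have second moment $O(Q^2)$ and the others have second moment $O(1)$. So $I(\xi;Z_{\rm g})\le n_e\log Q+O(1)$. Let $\xi'$ consist of the $n_x-\kappa-n_e$ coordinates of $\xi$ outside the columns of the minor $\Delta$. Inverting that submatrix estimates $\xi$ from $(V,Z_{\rm g},\xi')$ with bounded mean square error. By \eqref{eq:me},
\begin{align*}
(n_x-n_e)\log Q-O(1)\le H(\xi|Z_{\rm g})\le H(V|Z_{\rm g})+(n_x-\kappa-n_e)\log Q+O(1),
\end{align*}
and hence
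\begin{align}
H(V|Z_{\rm g})\ge\kappa\log Q-O(1).\label{eq:eve}
\end{align}
For an incomplete group, we use $H(V|Z_{\rm g})\ge0$ and $H(V|Y_{\rm g})\le\kappa\log Q+O(1)$. Averaging over the states, each group contributes at least $(1-2\epsilon)\kappa\log Q-O(1)$ to \eqref{eq:rate}. By \eqref{eq:count}, we achieve $(1-2\epsilon)^2\kappa/T$ secure d.o.f. Letting $\epsilon\to0$ and then $T\to\infty$ completes the proof.\hfill$\square$

\subsection{Proof for the achievability part of Theorem \ref{thm:no}}
The base state is now $\omega=\bH$. We define $\Lambda$, $\cQ$, $\phi_i\omega=\bH_i$, the signals, and $\cL$ as before. The vector $\theta$ contains only the nonconstant coefficients of $\Lambda$ and the coefficients of the $\tau_k-1$. In the definition of $\cG$, the matrices $\bG_1,\dots,\bG_T$ are now free variables, and we put $n_e=ET$. Again $\operatorname{rank}\cG\le n_e$.

To find a nonzero minor, use $\sum_kx_k\ge\kappa+ET$ to choose a polynomial matrix $\Gamma$ that maps $\cP_x$ onto $\cP_T^E$ with a rich kernel $\cW$. Choose $\Lambda$ so that $\cQ$ is rich, choose $s_i$ and $\tau_k$ by Lemma \ref{lem:pair}, and set $\bG_i=\Gamma(s_i)$. Then $\cG$ has rank $n_e$ and kernel $\cW$. As in Step 2, we obtain a minor $\Delta$ of order $\kappa+n_e$ that is not identically zero. It is a polynomial in $(\theta,\omega,\bG_1,\dots,\bG_T)$ divided by powers of $\det\bH_F$ and of the $\tau_k(s_i)$. Hence there are arbitrarily small $\theta$ for which
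\begin{align*}
\mathcal O=\{\omega:\det\bH_F\ne0,\ \Delta(\omega,\cdot)\text{ is not the zero polynomial}\}
\end{align*}
is open and of full measure. Step 3 applies without change.

There is an $\eta>0$ such that, for every $\omega\in\cK$, the set of $(\bG_1,\dots,\bG_T)\in[-L,L]^{EMT}$ with $|\Delta|<\eta$ has volume at most $\epsilon f_{\max}^{-T}$. Otherwise, there would be violating sequences $\eta_j\to0$ and $\omega_j\to\omega\in\cK$. Since $\Delta(\omega_j,\cdot)\to\Delta(\omega,\cdot)$ uniformly on the box, $\Delta(\omega,\cdot)$ would then vanish on a set of positive volume, which is impossible.

In Step 4, let $\bG_1,\dots,\bG_T$ be the actual states of the eavesdropper in the slots of a complete group. The slots are determined by the legitimate states. Given those states, the $\bG_i$ are independent with densities at most $f_{\max}$. So with probability at least $1-2\epsilon$, a group is complete and has $|\Delta|\ge\eta$. On this event the proof of \eqref{eq:eve} applies, and off it we use $H(V|Z_{\rm g})\ge0$. The bound \eqref{eq:bob} holds for every complete group. Thus \eqref{eq:rate} gives $(1-2\epsilon)(1-3\epsilon)\kappa/T$ secure d.o.f. We let $\epsilon\to0$ and then $T\to\infty$.\hfill$\square$

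\section{Extension to Fixed Channel Gains}\label{sec:fixed}
The schemes above rely on the variation of the channel. For single-antenna receivers with full CSI, a simpler scheme works when the gains $h_k,g_k$ are constant.

\begin{thm}\label{thm:fixed}
Let $B=E=1$ and $M\ge2$. With full CSI and fixed channel gains, the secure d.o.f.\ is given by \eqref{eq:single} for almost all gains.
\end{thm}

\subsection{Converse}
Section \ref{sec:convfull} uses the fading law only through the boundedness of the gains and \eqref{eq:inv}. Both hold for fixed nonzero gains.\hfill$\square$

\subsection{Achievability}
We time-share two kinds of schemes, each using the $m$ strongest links.

\subsubsection*{Cooperative jamming, $m\in[1:M]$}
By \cite[Theorem 2]{XU16}, for almost all gains the multiple access-wiretap channel achieves every nonnegative secure d.o.f.\ tuple with $Md_k+(M-1)\sum_{j\ne k}d_j\le M-1$ for all $k$. So $m$ relays can each deliver an independent partial message of d.o.f.\ $(m+\frac1{M-1})^{-1}$. This uses the same d.o.f.\ on each of their links.

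\subsubsection*{Zero-sum signaling, $m\in[2:M]$}
Relabel the $m$ relays as $1,\dots,m$, and keep the others silent. Let $V_1,\dots,V_{m-1}$ be independent and uniform on $[-Q:Q]$. The source computes $V_m=-\sum_{k<m}V_k$ and sends $V_k$ to relay $k$. The relay transmits $X_k=c_0\sqrt P\,V_k/(Qg_k)$, where the constant $c_0$ enforces the power constraint. The eavesdropper receives only noise, while
\begin{align*}
Y=\frac{c_0\sqrt P}{Q}\sum_{k<m}u_kV_k+N_1,\qquad u_k=\frac{h_k}{g_k}-\frac{h_m}{g_m}.
\end{align*}
By the Khintchine--Groshev theorem (see \cite{Motahari}), for almost all $u\in\mathbb R^{m-1}$ and every $\delta>0$, there is a $k_\delta>0$ with $|u\cdot v|\ge k_\delta\|v\|_\infty^{-(m-2+\delta)}$ for all nonzero integer vectors $v$. This covers almost all gains. With $Q=\lfloor P^{(1-\delta)/(2(m-1+\delta))}\rfloor$, the received constellation has minimum distance at least a constant times $P^{\delta/2}$. Fano's inequality gives $I(V_1,\dots,V_{m-1};Y)=(1-o(1))(m-1)\log Q$. Using an outer channel code and letting $\delta\to0$, we obtain one secure d.o.f.\ with link d.o.f.\ $\frac1{m-1}$.

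\subsubsection*{Time-sharing}
Put $\gamma_m=\bar\alpha_{M-m+1}-\bar\alpha_{M-m}$, with $\bar\alpha_0=0$, and let $\lambda\in[0,1]$. For each $m$, use cooperative jamming for time $\lambda\gamma_m(m+\frac1{M-1})$ and zero-sum signaling for time $(1-\lambda)\gamma_m(m-1)$. The load on link $k$ is at most $\sum_{m>M-k}\gamma_m=\bar\alpha_k$. Since $\sum_m\gamma_m=\bar\alpha_M$ and $\sum_mm\gamma_m=S_M$, the delivered secure d.o.f.\ and the total time are
\begin{align*}
d(\lambda)=S_{M-1}+\lambda\bar\alpha_M,\qquad t(\lambda)=S_{M-1}+\frac{M}{M-1}\lambda\bar\alpha_M.
\end{align*}
If $t(1)\le1$, we achieve $d(1)=S_M$. If $t(0)\ge1$, we take $\lambda=0$ and divide all durations by $t(0)$, which achieves 1. Otherwise, we choose $\lambda$ with $t(\lambda)=1$ and achieve $d(\lambda)=\frac{S_{M-1}+M-1}M$. In each case we attain at least \eqref{eq:single}.\hfill$\square$

\section{Conclusion}\label{sec:concl}
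We determined the secure d.o.f.\ of the fast-fading Gaussian diamond-wiretap channel with $M$ single-antenna relays, arbitrary link capacities, $B\le M$ antennas at the destination, and $E<M$ antennas at the eavesdropper. The cases with and without the eavesdropper's CSI differ in a single constraint on the allocation of link symbols and private noise. For single-antenna receivers with full CSI, the upper bound of \cite{LZK} is tight for every $M$, both under fast fading and for almost all fixed gains.

Our results do not cover relays with several antennas, which can zero-force locally. For fixed gains, they also leave open the case of multi-antenna receivers and the case with no eavesdropper's CSI, since the grouping of states and the bound \eqref{eq:low} use the variation of the channel over time.

\end{document}
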